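# Two Birds per Stone: The Communication-Memory-Privacy Trilemma in Over-the-Air Federated Learning Is Real

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) on wireless devices calls for little communication, inference-level memory and differential privacy (DP). Recent methods pursue all three by combining zeroth-order optimization with over-the-air (OTA) aggregation. We prove that no method can attain all three in general, even when every pair of them is attainable. We give an explicit classification task with $d$-bit models. Without privacy, it is learned with $O(d)$ bits of client memory and $d$ channel uses. With privacy, it is learned either with $O(d^2)$ memory and $d$ channel uses, or with $O(d)$ memory and $O(d^2)$ channel uses. However, every private single-epoch protocol whose per-client memory and total received bits are both $o(d^2)$ is asymptotically no better than guessing, unless it uses exponentially many examples. The lower bound is unconditional and does not weaken as clients are added. It allows arbitrary interaction, arbitrary output classifiers and a trusted server with unlimited resources. It is tight up to a constant factor in memory and a logarithmic factor in communication.

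## I. Introduction

A protocol that trains a model on edge devices faces three requirements.

- **Communication:** the clients should occupy the shared uplink only briefly.
- **Memory:** a device that can run the model should be able to train it.
- **Privacy:** what the server sees should reveal little about any one training example.

Cai et al. [1] call this a trilemma and address it with *pAirZero*. Its clients compute scalar gradient projections by forward passes, the channel adds them, and noise provides DP. The convergence analysis assumes smoothness, the Polyak-Łojasiewicz property and a Hessian of low effective rank.

This leaves a basic question. Are the three requirements actually in conflict? One might hope that a sufficiently good protocol meets all three whenever any two can be met. OTA aggregation supports this hope, since it collects contributions from any number of clients, and hence from a very large combined memory, in a single channel use.

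We show that the conflict is real and determine its size. Table I summarizes the result for a task whose models and feature vectors have $d$ bits.

**Table I.** Resources for one learning task, with one epoch, constant $\epsilon$, and polynomially bounded data size and transmit amplitudes.

| Requirement given up | Client memory (bits) | Channel uses | Privacy | Test error |
|---|---|---|---|---|
| Privacy | $O(d)$ | $d$ | none | $1/4+o(1)$ |
| Memory | $O(d^2)$ | $d$ | $(\epsilon,0)$ | $1/4+o(1)$ |
| Communication | $O(d)$ | $O(d^2)$ | $(\epsilon,\delta)$ | $1/4+o(1)$ |
| None (every protocol) | $o(d^2)$ | $o(d^2/\log d)$ | $(\epsilon,\delta)$ | $\ge 1/2-o(1)$ |

The contributions are the following.

- **A tight three-way impossibility.** Any two requirements can be met, but not all three. Memory and communication do not trade off gradually: essentially the whole quadratic cost must be paid in one of them.
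- **A converse for interactive OTA protocols.** The bound charges the memory of one client and the bits that the server receives. The combined memory of the clients, and the number of symbols they jointly send, may far exceed $d^2$.
- **A protocol that replaces memory by bandwidth.** Superposition lets clients with $O(d)$ memory have an untrusted server solve a linear system on their data, under DP and without cryptographic assumptions.

Section II reviews earlier work. Section III gives the model and the main theorem. Section IV presents the protocols, Section V the converse, and Section VI its tightness. Section VII concludes. Proofs are in the Appendix.

## II. Related Works

### A. Communication-Efficient FL

Computing sums by superposition goes back to [2] and was applied to FL in [3]. For mean and frequency estimation, Chen, Kairouz and Özgür [4] showed that communication and local privacy constraints can be met together at the cost of the stricter one. Client memory is not constrained in their setting.

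### B. Memory-Efficient FL

Zeroth-order methods fine-tune with inference-level memory [5], also under DP [6]. On the converse side, Raz [8] proved the conjecture of [7] that parity learning needs quadratic memory or exponentially many examples. There are extensions to other learning problems [9], [10], to one-pass distinguishing problems [11], to constantly many passes [12] and to a growing number of passes [13].

These bounds concern tasks that are hard even without privacy. They also do not give the OTA bound needed here. Simulating a channel use takes a pass over all clients, so a tradeoff between passes and memory bounds at best the *product* of memory and communication by $\Omega(d^2)$. We need that bound for their *sum*. Our proof uses the truncation and high-moment method of [9], [10], together with a Fourier positivity argument. The resulting estimate is one-sided, as in the corruption method of communication complexity [14].

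### C. Differentially Private FL

Liu and Simeone [15] obtained DP from channel noise. The closest lower bounds to ours separate private from non-private memory. Dinur, Stemmer, Woodruff and Zhou [16] do so under a cryptographic assumption. Epasto, Lyu and Manurangsi [17] do so unconditionally, for user-level DP under continual release on adversarial streams. Both treat a single machine. Our result concerns example-level DP, i.i.d. data and a single released model, and it includes communication as a third resource. We know of no earlier task for which the three requirements are pairwise compatible and jointly impossible.

Several ingredients are borrowed. Subsampling followed by a random consistent solution is the private parity learner of [18]. Multiplying a matrix on both sides by random matrices, so that only its rank remains, is from [19]. Binomial noise is from [20], and masking by a simultaneous transmission is cooperative jamming [21]. The converse is a tracing argument in the tradition of [22], with a Fourier test in the style of [23].

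## III. System Model

### A. Learning Model

There are $K$ clients with $N$ examples each, and $n=KN$. The examples are i.i.d. pairs $(x,c)$ with features $x\in\mathbb F_2^d$ and label $c\in\{0,1\}$. For even $d$, define the symplectic form

$$[x,z]=\sum_{i=1}^{d/2}\big(x_iz_{i+d/2}+x_{i+d/2}z_i\big)\in\mathbb F_2 .$$

Write $U^\perp$ for the orthogonal complement of a subspace $U$ under this form. A subspace $V$ is *self-dual* (or Lagrangian) if $V=V^\perp$. It then has dimension $d/2$.

**Definition 1 (Self-dual code task).** A self-dual subspace $V$ is unknown. The label $c$ is a fair bit. If $c=1$, then $x$ is uniform on $V$. If $c=0$, then $x$ is uniform on $\mathbb F_2^d$. The error of a classifier $h:\mathbb F_2^d\to\{0,1\}$ is $\mathbb P(h(x)\ne c)$.

The model $w\in\mathbb F_2^d$ predicts $1$ exactly when $[w,x]=0$. Inference therefore takes $O(d)$ bits of memory. Every nonzero $w\in V$ has error $1/4$, and guessing has error $1/2$.

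### B. Communication Model

In channel use $t=1,\dots,T$, client $k$ sends an integer $a_k^{(t)}\in[-A,A]$. The server receives

$$y^{(t)}=\sum_{k=1}^K a_k^{(t)} .$$

The total received information is at most

$$C=T\log_2(2KA+1)$$

bits. After each channel use, the server may broadcast any function of what it has received and of its random coins. Finally it outputs an arbitrary classifier. Its memory and computation are unlimited. Real amplitudes and Gaussian noise are treated in Section VI.

Each client reads its examples in order, for at most $E$ epochs, and may interleave reading and transmitting in any way. Everything it retains, including its counters, must fit in $S$ bits. The case $E=1$ describes data that are processed as they arrive.

### C. Trilemma of Communication, Memory, and Privacy

**Definition 2 (Differential privacy [20], [24]).** A random output $O$ is $(\epsilon,\delta)$-DP if

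$$\mathbb P(O\in F\mid\mathcal D)\le e^\epsilon\,\mathbb P(O\in F\mid\mathcal D')+\delta$$

for every event $F$ and all datasets $\mathcal D,\mathcal D'$ that differ in one example.

Our private protocols make the server's entire view DP. Our converse assumes only that the final classifier is DP.

**Theorem 1 (Trilemma).** *Fix $\epsilon\in(0,1]$. Let $K,N\ge20d/\epsilon$, let $n=KN$ be at most polynomial in $d$, and set $\delta=n^{-2}$ and $E=1$. For all sufficiently large even $d$, each of the following suffices to reach expected error $1/4+o(1)$ for every $V$, with $A$ polynomial in $d$:*

1. *$S=O(d)$ and $T=d$, without privacy;*
2. *$S=O(d^2)$ and $T=d$, with $(\epsilon,0)$-DP;*
3. *$S=O(d)$ and $T=O(d^2)$, with $(\epsilon,\delta)$-DP.*

*In contrast, every $(\epsilon,\delta)$-DP protocol with $S+C\le d^2/5000$ has expected error at least $1/2-1/n$ for some $V$.*

*Proof.* Combine Theorems 2 and 3 below. ∎

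## IV. Meeting Any Two of the Three Requirements

### A. Communication- and Memory-Efficient Learning

Because $V$ is self-dual, a positive example is itself a good model. In **Protocol 1**, client 1 sends the features of its first positive example, one bit per channel use. It sends zero if it has no positive example.

### B. Communication-Efficient Private Learning

Put $\rho=\epsilon/5$. In **Protocol 2**, client 1 retains each positive example independently with probability $\rho$. It maintains a basis of the span $U$ of the retained features. It then sends a uniformly random $w\in U^\perp$. The basis takes $O(d^2)$ bits.

### C. Memory-Efficient Private Learning

**Protocol 3** produces a sample of the same kind while no client holds more than $O(d)$ bits. Below, a *pad* is a fresh private integer, uniform on $\{0,\dots,A_0-1\}$, where $A_0=\lceil100d^2K/\delta\rceil$. Matrices are over $\mathbb F_2$, and all random choices are independent.

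> **Protocol 3: private kernel sampling over the air**
>
> 1. If the first example of client $k$ is positive, the client sets $\xi_k$ to its features with probability $\rho$. In all other cases $\xi_k=0$. Let $U=\operatorname{span}\{\xi_k\}$. Let $X$ be the $K\times d$ matrix with $(Xw)_k=[\xi_k,w]$, so that $\ker X=U^\perp$.
> 2. Client $k$ draws column $k$ of a uniform matrix $L\in\mathbb F_2^{3d\times K}$. Each client $j\le d$ also draws row $j$ of a uniform matrix $R\in\mathbb F_2^{d\times3d}$, a fair bit $g_j$, and uniform vectors $p_j,q_j\in\mathbb F_2^{3d}$.
> 3. For each $i\le3d$ and $j\le d$, every client $k$ sends the bit $L_{ik}X_{kj}$, and client $j$ adds a pad. The server broadcasts the parity of the sum. Client $j$ removes its pad and stores $(LX)_{ij}$.
> 4. For each $i,i'\le3d$, every client $j\le d$ sends the bit $(LX)_{ij}R_{ji'}+g_jp_{j,i}q_{j,i'}$, and client 1 adds twice a pad. From the parities of the sums, the server obtains
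> $$Z=LXR+\sum_{j\le d}g_jp_jq_j^\top .$$
> 5. The server broadcasts a nonzero $u\in\ker Z$, which exists because $\operatorname{rank}Z\le2d$. The clients $j\le d$ send the bits $(Ru)_j$ in turn. The model is $w=Ru$.

The server does the Gaussian elimination, but $LXR$ tells it only about the rank of $X$. The rank-one terms add noise to that rank.

**Theorem 2 (Achievability).** *Let $\epsilon\in(0,1]$, $K,N\ge20d/\epsilon$, $n\le2^d$ and $2^{-d/20}\le\delta<1$. For sufficiently large even $d$ and every $V$, each protocol uses one epoch and has expected error at most $1/4+2^{-\Omega(d)}$. Moreover:*

- *Protocol 1 has $S=O(d)$, $T=d$ and $A=1$.*
- *Protocol 2 has $S=O(d^2)$, $T=d$ and $A=1$, and the server's view is $(\epsilon,0)$-DP.*
- *Protocol 3 has $S=O(d)$, $T\le13d^2$ and $A=2A_0$, and the server's view is $(\epsilon,\delta)$-DP.*

*Proof.* See Appendix A. ∎

**Remark 1 (Smaller error).** For any constant $t$, run a protocol $t$ times on disjoint examples and predict $1$ when all $t$ models do. The error becomes $2^{-t-1}+2^{-\Omega(d)}$. The resources grow by a factor $t$ and the privacy parameters are unchanged. The gap in Table I is thus between arbitrarily small constant error and chance.

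## V. Impossibility Analysis

The converse holds over a much wider range than Theorem 1 needs.

**Theorem 3 (Converse).** *Let $d$ be even and sufficiently large, $n\le2^{d/400}$ and $\epsilon\le d/20$. Suppose that a protocol satisfies*

$$C+S+(E-1)KS\le d^2/5000 \tag{1}$$

*and that its final classifier is $(\epsilon,\delta)$-DP. For a uniformly random self-dual $V$, its expected error is at least*

$$\frac12-\frac{n\delta}{2}-2^{-d/400}. \tag{2}$$

For $E=1$, condition (1) depends on $K$ only through the logarithm in $C$. For a fixed number of clients, it rules out inference-level memory with $C=o(d^2)$ even over $o(d)$ epochs.

The proof has three parts. First, a claimed transcript can be verified in one scan of the data, with the memory of one client and a vector of partial sums.

A *read-once program of width $M$* reads $x_1,\dots,x_n$ in order. It has one initial state and at most $M$ states in each layer. Its state after $x_j$ is an arbitrary function of $j$, $x_j$ and its previous state. Some final states are accepting.

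**Definition 3 (Checkable statistic).** A function $\sigma(x_1,\dots,x_n)$ is *$W$-checkable* if it takes at most $2^W$ values and each of its level sets is the accepting set of a read-once program of width at most $2^W$.

This property is preserved when each $x_j$ is replaced by a fixed function $\phi_j(x_j)$.

**Lemma 1 (OTA transcripts are checkable).** *Fix all random coins of a protocol. The received sequence $(y^{(1)},\dots,y^{(T)})$ is a function of a statistic $\sigma$ of the dataset that is $W$-checkable for*

$$W=C+S+(E-1)KS+1 .$$

*If $h$ is the final classifier and $z$ is an additional input read last, then $(\sigma,h(z))$ is also $W$-checkable.*

*Proof.* See Appendix B. ∎

Second, no checkable statistic can detect a hidden linear constraint on the examples.

**Lemma 2 (Hidden constraints are invisible).** *Let $\sigma$ be $W$-checkable on $(\mathbb F_2^m)^n$, where $W\le m^2/256$, and fix $b\in\mathbb F_2^n$. Consider two experiments.*

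- *The $x_j$ are independent and uniform.*
- *A uniform nonzero $s\in\mathbb F_2^m$ is drawn. Given $s$, the $x_j$ are independent and uniform subject to $s\cdot x_j=b_j$.*

*The two laws of $\sigma$ are within total variation distance $60n\,2^{-m/32}$.*

*Proof.* See Appendix C. ∎

Third, we use Lemma 2 to confine all positive examples but one to a much smaller subspace, without the protocol noticing. The remaining example then carries $\Omega(d)$ bits that no other example carries. If the protocol learns, these bits show up as a Fourier coefficient of its classifier, which DP forbids.

*Proof of Theorem 3.* See Appendix D. ∎

## VI. Tightness and Noisy Channels

### A. Sharpness of the Converse

Theorem 2 shows that the bounds on $S$ and $T$ are tight up to a constant and a logarithmic factor, respectively. The other restrictions are also needed. Each of the following protocols has $S,T=O(d)$ and error bounded away from $1/2$.

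- **Large $\delta$.** The server requests ten random examples and uses a positive one. This is $(0,10/n)$-DP.
- **Large $\epsilon$.** In Protocol 1, the client sends a uniform vector instead with probability $1/100$. This is $(d\ln2+\ln100,\,0)$-DP.
- **Exponentially many examples.** One client tests each $w$ in turn, by randomized response on $O(d/\epsilon^2)$ fresh examples, and sends the first that passes.
- **Unlimited epochs.** One client runs the exponential mechanism by rejection sampling, with one epoch per trial.

**Remark 2 (The quadratic cost is the worst possible).** Consider any task with $2^d$ models, $O(d)$-bit examples, and a loss in $[0,1]$ computable in $O(d)$ space. For constant $\epsilon$ and constant excess risk, the exponential mechanism needs $O(d)$ examples [18]. One client can store them in $O(d^2)$ bits and send the selected model. No such task can therefore force a larger order of $S+T$ than ours does.

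### B. Gaussian Multiple-Access Channel

Now let the amplitudes be real, with $|a_k^{(t)}|\le\sqrt P$ after known channel gains are absorbed. Let the server receive their sum plus independent $\mathcal N(0,N_0)$ noise.

**Corollary 1 (Trilemma with channel noise).** *Take the parameters of Theorem 1, with $P/N_0$ at most polynomial in $d$. Every $(\epsilon,\delta)$-DP protocol with expected error at most $0.49$ for all $V$ has $S=\Omega(d^2)$ or $T=\Omega(d^2/\log d)$. The three positive statements of Theorem 1 hold when $P/N_0$ is a sufficiently large polynomial.*

*Proof.* See Appendix E. ∎

In particular, no choice of power control or artificial noise avoids the trilemma.

## VII. Concluding Remarks

Low communication, inference-level memory and differential privacy can be pairwise compatible and jointly impossible. On the self-dual code task, privacy raises one of the other two costs from linear to essentially quadratic, and either one can bear the increase.

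The task is algebraic, and the result does not say that a particular language task is hard. It shows that methods such as pAirZero need assumptions on the learning problem, and that cheap non-private learnability is not a sufficient assumption. Two questions remain open. Can the factor $K$ be removed from (1) when $E>1$? Can the third row of Table I be achieved without superposition, when the server sees each client's messages separately?

## Appendix

### A. Proof of Theorem 2

The resource bounds follow from the descriptions. Protocol 3 uses the channel $3d^2+9d^2+d$ times. Each client stores a constant number of vectors of length at most $3d$, some counters, and one pad of $O(d)$ bits.

*Accuracy.* Protocol 1 outputs a nonzero vector of $V$ except with probability at most $2^{-N}+2^{-d/2}$.

For the other two protocols, fix a nonzero linear functional on $V$. Each of at least $20d/\epsilon$ examples is positive, retained and outside its kernel with probability $\rho/4=\epsilon/20$. A union bound over functionals gives $U=V$ except with probability at most $2^{d/2}e^{-d}$. In that case a uniform vector of $U^\perp=V$ is nonzero except with probability $2^{-d/2}$. Step 2 below shows that the output of Protocol 3 is within total variation $2^{-d}$ of such a vector.

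*Privacy of Protocol 2.* Fix all examples but one, together with their retention coins. Let $U_0$ be the span of those retained. Adding one vector to $U_0$ at most halves $U_0^\perp$, so it at most doubles the probability of any output. Whatever the remaining example is, the law of $w$ therefore lies between $1-\rho$ and $1+\rho$ times the uniform law on $U_0^\perp$. The claim follows from

$$\frac{1+\rho}{1-\rho}\le\frac{1+3\rho}{1-\rho}\le e^{5\rho}=e^\epsilon. \tag{3}$$

*Privacy of Protocol 3.* We reduce the server's view to two quantities and show that they are DP.

**Step 1: the pads.** Condition on all randomness except the pads. This fixes all bits to which pads are added. Each observation in line 3 is a pad shifted by an integer in $[0,K]$. Each observation in line 4 is an entry of $Z$ plus twice a pad shifted in the same way. Such a shift changes the law of a pad by at most $K/A_0$ in total variation. Hence the view is within $12d^2K/A_0$ of a fixed randomized function of $(Z,w)$.

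**Step 2: the matrix.** Condition on $X$ and the bits $g_j$. Put $G=\sum_jg_j$ and $J=\dim U+G\le2d$. Choose a complement $U'$ of $\ker X$. Write $R=R'+R''$, where the columns of $R'$ lie in $U'$ and those of $R''$ lie in $\ker X$. These two matrices are independent and uniform.

Since $X$ is injective on $U'$, the restriction of $LX$ to $U'$ is a uniform linear map. Thus $Z=\bar L\bar R$ for independent uniform matrices $\bar L\in\mathbb F_2^{3d\times J}$ and $\bar R\in\mathbb F_2^{J\times3d}$. The rows of $\bar R$ are the rows of $R'$ in a basis of $U'$, together with the $q_j^\top$ for which $g_j=1$. In particular, the law of $Z$ depends only on $J$.

The matrix $R''$ is independent of $Z$, and $u\ne0$. So $w'=R''u$ is uniform on $U^\perp$ and independent of $Z$. Except with probability at most $2^{J-3d}\le2^{-d}$, the matrix $\bar L$ is injective. In that case $Zu=0$ forces $R'u=0$, and $w=w'$.

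Consequently, for every dataset, the view is within

$$\tau=12d^2K/A_0+2^{-d}$$

of a fixed randomized function of $(J,w')$. Given $U$, the vector $w'$ is uniform on $U^\perp$ and independent of $G\sim\mathrm{Bin}(d,1/2)$.

**Step 3: the pair $(J,w')$.** Fix the other examples and their retention coins as before. Let $Q$ be the law of $(J,w')$ when $U=U_0$. Let $Q'$ be its law when one vector is added to $U_0$.

Adding a vector at most doubles the probability of each $w'$ and raises $\dim U$ by at most one. For integers $0\le i<2d/3$,

$$\frac{\mathbb P(G=i)}{\mathbb P(G=i+1)}=\frac{i+1}{d-i}\le2 .$$

Hoeffding's inequality gives $\mathbb P(G\ge2d/3)\le e^{-d/18}$. Hence $Q'(F)\le4Q(F)+e^{-d/18}$ for every event $F$.

Whatever the remaining example is, the probability of $F$ therefore lies between $(1-\rho)Q(F)$ and $(1+3\rho)Q(F)+e^{-d/18}$. By (3), the pair is $(\epsilon,e^{-d/18})$-DP. The view is then DP with parameters $\epsilon$ and $e^{-d/18}+(1+e)\tau$. The latter is at most $\delta$ for large $d$. ∎

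### B. Proof of Lemma 1

We may assume that each client completes all $E$ epochs, finishing after the last channel use if necessary. Let $\sigma$ consist of the received sequence and the memory of each client at the start of epochs $2,\dots,E$. It takes at most $2^{C+(E-1)KS}$ values.

Fix a candidate value $\sigma^*$. Its received sequence determines all broadcasts. With these broadcasts fixed, each client's behavior depends only on its own examples.

The checking program treats the clients one after another. While reading the examples of client $k$, it simulates the $E$ epochs in parallel. The first starts from the initial memory, and the others start from the memories listed in $\sigma^*$. Each simulated transmission is added to the corresponding entry of a vector of $T$ partial sums. The program rejects if a partial sum leaves $[-KA,KA]$, or if an epoch does not end in the listed starting memory of the next. It then discards the memory of client $k$. At the end, it accepts if the partial sums equal the received sequence in $\sigma^*$.

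If $\sigma=\sigma^*$, the program accepts. Conversely, suppose that it accepts. The simulated epochs of each client then join into one run under the fixed broadcasts. If the true execution agrees with these runs before channel use $t$, the clients send the simulated symbols at time $t$. Their sum is the listed value, so the next broadcast agrees too. By induction, $\sigma=\sigma^*$.

The width is at most $2^{C+ES}+1\le2^W$, counting one rejecting state. Finally, $\sigma^*$ determines $h$. One more layer therefore checks the value of $h(z)$, and the number of values at most doubles. ∎

### C. Proof of Lemma 2

We may assume $n\le2^{m/32}/60$, since otherwise the claim is trivial. Put

$$p=\lceil m/4\rceil,\qquad\Lambda=2^{m/16}.$$

For real functions on $\mathbb F_2^m$, let $\langle f,g\rangle=2^{-m}\sum_sf(s)g(s)$. Let $\chi_x(s)=(-1)^{s\cdot x}$ and $\hat f(\omega)=\langle f,\chi_\omega\rangle$. Define the *deficit*

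$$\nu(f)=\max_\omega\big(\mathbf 1[\omega=0]-\hat f(\omega)\big)_+ .$$

It is convex in $f$. A small deficit means that the mean of $f$ is not much below $1$ and that no Fourier coefficient is very negative.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to uniform inputs, and let $\|\cdot\|_p$ be the $L^p(\mathbb P_0)$ norm. For $s\ne0$, let $\mathbb P_s$ make the inputs independent and uniform subject to $s\cdot x_j=0$. One input then has density $1+\chi_x(s)$ with respect to the uniform law.

Fix a vector $\theta\ne0$, and let $f$ be either of

$$f_0(s)=\mathbf 1[s\ne0],\qquad f_1(s)=(1+\chi_\theta(s))\,\mathbf 1[s\ne0].$$

In both cases $0\le f\le2$, $f(0)=0$, $\langle f,1\rangle\le1$ and $\nu(f)\le2^{1-m}$. Define the measure $\mathbb P_f=2^{-m}\sum_{s\ne0}f(s)\mathbb P_s$, whose total mass is at most $1$.

Steps 1 to 4 show that every event $F$ accepted by a read-once program of width at most $2^W$ satisfies

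$$\mathbb P_f(F)\ge\mathbb P_0(F)-\frac{20n\,2^{W/p}}{\Lambda}\,\mathbb P_0(F)^{1-1/p}. \tag{4}$$

**Step 1: truncated likelihoods.** Let $v_t$ be the state after $t$ inputs. For a state $v$ in layer $t$, put $\mu_v=\mathbb P_0(v_t=v)$. Discard states with $\mu_v=0$. Starting from $\ell_{v_0}=f$, define nonnegative functions of $s$ by

$$\tilde\ell_v=\ell_v\,\mathbf 1[\ell_v\le\Lambda],\qquad
\ell_{v'}=\mathbb E_0\big[\tilde\ell_{v_t}(1+\chi_{x_{t+1}})\ \big|\ v_{t+1}=v'\big]. \tag{5}$$

Without truncation, (5) is the recursion satisfied by $f(s)\mathbb P_s(v_t=v)/\mu_v$. Induction therefore gives $\ell_v(0)=0$ and

$$\mu_v\ell_v(s)\le f(s)\,\mathbb P_s(v_t=v)\qquad(s\ne0). \tag{6}$$

**Step 2: a moment bound.** We claim that every fixed $g$ with $0\le g\le\Lambda$ satisfies

$$\mathbb E_0\big(1+\langle\ell_{v_t},g\rangle\big)^{2p}\le2\big(1+\langle f,g\rangle\big)^{2p}\qquad(0\le t\le n). \tag{7}$$

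Fix a state $v$. Put $M=1+\langle\tilde\ell_v,g\rangle$ and $\Delta_x=\widehat{\tilde\ell_vg}(x)$. Then $|\Delta_x|\le M$. For uniform $x$, Fourier inversion and Parseval's identity give

$$\mathbb E_x\Delta_x=2^{-m}\tilde\ell_v(0)g(0)=0,\qquad\mathbb E_x\Delta_x^2\le2^{-m}\Lambda^4 .$$

For $|\lambda|\le1$, the binomial theorem gives $(1+\lambda)^{2p}\le1+2p\lambda+4^p\lambda^2$. Since $M\ge1$,

$$\mathbb E_x(M+\Delta_x)^{2p}\le M^{2p}\big(1+4^p2^{-m}\Lambda^4\big)\le M^{2p}\big(1+4\cdot2^{-m/4}\big).$$

By (5), Jensen's inequality and $\tilde\ell_v\le\ell_v$, the left side of (7) grows by a factor at most $1+4\cdot2^{-m/4}$ per layer. The product of $n$ such factors is below $2$. This proves (7).

**Step 3: truncation removes little mass.** Let $D_v=\langle\ell_v-\tilde\ell_v,1\rangle$ and $\kappa_v=(2/\mu_v)^{1/(2p)}$. Keeping only the term of $v$ in (7) gives

$$1+\langle\ell_v,g\rangle\le\kappa_v\big(1+\langle f,g\rangle\big).$$

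This holds for every state $v$ and every admissible $g$, so $g$ may now depend on $v$.

Taking $g=1$ gives $1+\langle\ell_v,1\rangle\le2\kappa_v$. Next take $g=\Lambda\mathbf 1[\ell_v>\Lambda]$. Since $g\le\ell_v$ and $f\le2$,

$$\Lambda D_v=\langle\ell_v,g\rangle\le\kappa_v\big(1+2\langle\ell_v,1\rangle\big)\le4\kappa_v^2 .$$

Thus $\mu_vD_v^p\le2(4/\Lambda)^p$. Summing over the at most $2^W$ states of a layer gives

$$\|D_{v_t}\|_p\le8\cdot2^{W/p}/\Lambda. \tag{8}$$

**Step 4: the deficit stays small.** Truncation changes each Fourier coefficient by at most $D_v$. Hence $\nu(\tilde\ell_v)\le\nu(\ell_v)+D_v$. Let

$$\Gamma_v=\{0\}\cup\big\{\omega:|\widehat{\tilde\ell_v}(\omega)|>1/\Lambda\big\}.$$

Parseval's identity gives $|\Gamma_v|\le\Lambda^4+1$. A uniform $x$ therefore lies in $\Gamma_v+\Gamma_v$ with probability at most $4\cdot2^{-m/2}$.

Write $\psi(\omega)=\mathbf 1[\omega=0]-\widehat{\tilde\ell_v}(\omega)$. Multiplication by $\chi_x$ shifts frequencies by $x$, so

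$$\mathbf 1[\omega=0]-\widehat{\tilde\ell_v(1+\chi_x)}(\omega)\le\psi(\omega)+\psi(\omega+x).$$

Both terms on the right are at most $\nu(\tilde\ell_v)$. If $x\notin\Gamma_v+\Gamma_v$, one of $\omega$ and $\omega+x$ lies outside $\Gamma_v$, and its term is at most $1/\Lambda$. Therefore

$$\nu\big(\tilde\ell_v(1+\chi_x)\big)\le2^{\mathbf 1[x\in\Gamma_v+\Gamma_v]}\big(\nu(\ell_v)+D_v\big)+1/\Lambda .$$

For each $v$, the $p$-th power of the first factor has mean at most $1+2^p\cdot4\cdot2^{-m/2}\le1+8\cdot2^{-m/4}$.

Put $\nu_t=\|\nu(\ell_{v_t})\|_p$. Convexity of $\nu$, Jensen's inequality and Minkowski's inequality give

$$\nu_{t+1}\le\big(1+8\cdot2^{-m/4}\big)^{1/p}\big(\nu_t+\|D_{v_t}\|_p\big)+1/\Lambda .$$

The product of the $n$ leading factors is below $2$. With (8),

$$\nu_n\le2\big(2^{1-m}+9n\,2^{W/p}/\Lambda\big)\le20n\,2^{W/p}/\Lambda .$$

By (6) and Hölder's inequality,

$$\mathbb P_f(F)\ge\sum_{v\text{ accepting}}\mu_v\hat\ell_v(0)\ge\mathbb P_0(F)-\mathbb E_0\big[\mathbf 1_F\,\nu(\ell_{v_n})\big]\ge\mathbb P_0(F)-\nu_n\,\mathbb P_0(F)^{1-1/p}.$$

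This proves (4).

**Step 5: summing over level sets.** Let $F$ range over the at most $2^W$ level sets of $\sigma$. By concavity, $\sum_F\mathbb P_0(F)^{1-1/p}\le2^{W/p}$. Since $\mathbb P_f$ has total mass at most $1$ and $2W/p\le m/32$,

$$\sum_F|\mathbb P_f(F)-\mathbb P_0(F)|\le2\sum_F\big(\mathbb P_0(F)-\mathbb P_f(F)\big)_+\le40n\,2^{-m/32}. \tag{9}$$

The function $2f_0-f_1=1-\chi_\theta$ is the density of a uniform $s$ with $s\cdot\theta=1$. By (9) and linearity in $f$, the laws of any $W$-checkable statistic under $\mathbb P_{1-\chi_\theta}$ and $\mathbb P_0$ are within total variation $60n\,2^{-m/32}$.

It remains to introduce $b$. Draw $(s,\theta)$ uniformly among the pairs with $s\cdot\theta=1$, so that $s$ is uniform and nonzero. Condition on $\theta$. The substitution $x_j\mapsto x_j+b_j\theta$ preserves $\mathbb P_0$ and checkability. It also turns the second experiment of the lemma into $\mathbb P_{1-\chi_\theta}$. Averaging over $\theta$ completes the proof. ∎

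### D. Proof of Theorem 3

Generate the dataset from vectors $x_1,\dots,x_n$ as follows. Independently for each $j$, example $j$ is $(x_j,1)$ with probability $1/2$. Otherwise it is a fresh uniform vector with label $0$. Independent uniform $x_j\in V$ give the task of Definition 1. Changing one $x_j$ changes at most one example.

Put

$$r=\lfloor d/4\rfloor,\qquad\eta=60(n+1)\,2^{-d/128}.$$

Whenever we use Lemma 2, we first fix the labels, the negative examples and all coins, and then average over them. By Lemma 1 and (1), the resulting statistic is $W$-checkable with $W\le(d/4)^2/256$. Lemma 2 therefore applies, with error at most $\eta$, in any space of dimension at least $d/4$.

Let the expected error be $1/2-\zeta$. Let $\pi_1$ and $\pi_0$ be the overall probabilities that $h$ predicts $1$ on a fresh positive and a fresh negative example, respectively. Then $\pi_1-\pi_0=2\zeta$. We may assume $\zeta>\eta$, since otherwise (2) holds.

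We use two standard facts. Since $V=V^\perp$, the map $z\mapsto[z,\cdot]$ identifies $\mathbb F_2^d/V$ with the linear functionals on $V$. Also, every basis of a self-dual subspace extends to a symplectic basis of $\mathbb F_2^d$.

**Step 1: an influential example.** For $b\in\mathbb F_2^n$, draw $V$ uniformly and then $z_0$ uniformly outside $V$. Draw the $x_j$ independently and uniformly in $V$ subject to $[z_0,x_j]=b_j$. Run the protocol and define

$$\alpha(b)=\mathbb E\,h(z_0).$$

If $b$ is uniform, then given $V$ the $x_j$ are i.i.d. uniform on $V$ and independent of $z_0$. The law of $z_0$ is within $2^{-d/2}\le\eta$ of uniform. Hence $\mathbb E_b\,\alpha(b)\le\pi_0+\eta$.

If $b=0$, the $x_j$ are uniform on $V'=\{x\in V:[z_0,x]=0\}$. The space $\tilde V=V'+\operatorname{span}\{z_0\}$ is also self-dual. The law of $(\tilde V,V',z_0)$ is invariant under the symplectic group. By the basis extension fact, this group is transitive on triples consisting of a self-dual subspace, a hyperplane in it, and a vector of the subspace outside the hyperplane. So the triple is uniform.

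It follows that $\tilde V$ is uniform. Given $\tilde V$, the vectors $x_1,\dots,x_n,z_0$ follow the second experiment of Lemma 2 in $\tilde V$, with pattern $(0,\dots,0,1)$. The first experiment trains on the true task for $\tilde V$ and tests on a fresh positive example. Applying Lemma 2 to $(\sigma,h(z_0))$ gives $\alpha(0)\ge\pi_1-\eta$.

Thus some $b^*$ has $\alpha(0)-\alpha(b^*)\ge2(\zeta-\eta)$. Move from $0$ to $b^*$ one coordinate at a time. Writing $\mathbf e_i$ for the $i$-th unit vector, we find $b$ and $i$ with

$$\alpha(b)-\alpha(b+\mathbf e_i)\ge2(\zeta-\eta)/n. \tag{10}$$

**Step 2: further constraints go unnoticed.** Let $B$ be a binary matrix with rows $B_0,\dots,B_r\in\mathbb F_2^n$. In *experiment $B$*, draw $V$ uniformly. Draw $(z_0,\dots,z_r)$ uniformly among the tuples that are linearly independent modulo $V$. Then draw the $x_j$ independently and uniformly in $V$ subject to

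$$[z_l,x_j]=B_{lj}\qquad(0\le l\le r).$$

We claim that

$$|\mathbb E\,h(z_0)-\alpha(B_0)|\le r\eta. \tag{11}$$

Remove the constraints for $l=r,r-1,\dots,1$ in turn. To remove row $l$, condition on $V,z_0,\dots,z_{l-1}$. Let $U\subset V$ be the common kernel of these $l$ functionals. Its dimension is $d/2-l\ge d/4$. Fix a complement $U'$ of $U$ in $V$. Rows $0,\dots,l-1$ say that $x_j=o_j+u_j$, where $o_j\in U'$ is determined and $u_j\in U$.

The functional $[z_l,\cdot]$ on $V$ is uniform among those that do not vanish on $U$. Its restriction $s$ to $U$ is therefore uniform and nonzero, and independent of its restriction to $U'$. Condition on the latter. Row $l$ now reads

$$s(u_j)=B_{lj}+[z_l,o_j],$$

whose right side is a fixed pattern. By Lemma 2 in $U$, removing this row changes $\mathbb E\,h(z_0)$ by at most $\eta$. After $r$ removals we have the experiment that defines $\alpha(B_0)$. This proves (11).

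**Step 3: hiding a secret in example $i$.** Take $b$ and $i$ from (10). Draw a uniform nonzero $\beta\in\mathbb F_2^r$. Run experiment $B$ with $B_0=b$ and $B_l=\beta_l\mathbf e_i$ for $l\ge1$. Only $x_i$ depends on $\beta$. For $t\in\mathbb F_2^r$, define

$$H(t)=h\Big(z_0+\sum_{l=1}^rt_lz_l\Big),\qquad\hat H(\beta)=2^{-r}\sum_t(-1)^{\beta\cdot t}H(t).$$

Fix $\beta$ and $t$. Replacing $z_0$ by $z_0+\sum_lt_lz_l$ is a bijection on the tuples that are independent modulo $V$. It changes row $0$ to $b+(\beta\cdot t)\mathbf e_i$ and leaves the other rows unchanged. By (11),

$$\big|\mathbb E[H(t)\mid\beta]-\alpha\big(b+(\beta\cdot t)\mathbf e_i\big)\big|\le r\eta .$$

Exactly half of all $t$ have $\beta\cdot t=1$. Together with (10), this gives

$$\mathbb E\,\hat H(\beta)\ge(\zeta-\eta)/n-r\eta. \tag{12}$$

**Step 4: applying privacy.** Run the same experiment with $x_i$ replaced by $0$, and call the resulting function $H'$. It is independent of $\beta$. Parseval's identity and the Cauchy-Schwarz inequality give

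$$\mathbb E|\hat H'(\beta)|\le(2^r-1)^{-1/2}.$$

Now condition on everything except the coins of the protocol. The two datasets differ in at most one example. Since $\beta\ne0$ and $h$ takes values in $\{0,1\}$, the quantity $|\hat H(\beta)|$ is a fixed function of $h$ with values in $[0,1/2]$. Integrating the DP inequality over its superlevel sets, and then averaging, gives

$$\mathbb E|\hat H(\beta)|\le e^\epsilon(2^r-1)^{-1/2}+\delta/2. \tag{13}$$

From (12) and (13),

$$\zeta\le\frac{n\delta}{2}+ne^\epsilon(2^r-1)^{-1/2}+(nr+1)\eta .$$

For $n\le2^{d/400}$ and $\epsilon\le d/20$, the second term is $O(2^{-d/25})$. The third is $O(d\,2^{d/200-d/128})=o(2^{-d/400})$. This proves (2). ∎

### E. Proof of Corollary 1

For the converse, we may assume $T\le d^2$. Round each amplitude to the nearest multiple of

$$\Delta=\frac{\sqrt{N_0}}{TKn^2(1+e^\epsilon)}.$$

Given identical histories, this moves the mean of a received symbol by at most $K\Delta/2$. It thus changes the law of that symbol by at most $K\Delta/\sqrt{N_0}$ in total variation. Coupling the channel uses one at a time shows that, on every dataset, the law of the classifier changes by at most $n^{-2}/(1+e^\epsilon)$.

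The rounded protocol is therefore $(\epsilon,\delta+n^{-2})$-DP, and its error changes by at most $n^{-2}$. It belongs to the model of Section III, because the server can add the Gaussian noise itself. Its amplitude bound $A=\lceil\sqrt P/\Delta\rceil$ is polynomial in $d$, so $C=O(T\log d)$. Theorem 3 gives the claim.

For achievability, scale the integer symbols by a sufficiently large multiple of $\sqrt{N_0\ln(T/\delta)}$. By rounding, the server recovers all $T$ sums except with probability at most $\delta/10$. Its view is then within $\delta/10$ of the noiseless view with independent noise added. Protocol 2 remains $(\epsilon,0)$-DP, since the view is a randomized function of $w$. Protocol 3, run with parameter $\delta/2$, is $(\epsilon,\delta)$-DP because $(1+e)\delta/10<\delta/2$. ∎

## References

[1] Z. Cai, Y. Zheng, H. Chen, D. Liu, B. Wang, and G. Zhu, "Three birds, one stone: Solving the communication-memory-privacy trilemma in LLM fine-tuning over wireless networks with zeroth-order optimization," arXiv:2604.12401, 2026.

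[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[4] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," *NeurIPS*, 2020.

[5] S. Malladi et al., "Fine-tuning language models with just forward passes," *NeurIPS*, 2023.

[6] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, and N. He, "DPZero: Private fine-tuning of language models without backpropagation," *ICML*, 2024.

[7] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," *COLT*, 2016.

[8] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *FOCS*, 2016.

[9] R. Raz, "A time-space lower bound for a large class of learning problems," *FOCS*, 2017.

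[10] S. Garg, R. Raz, and A. Tal, "Extractor-based time-space lower bounds for learning," *STOC*, 2018.

[11] S. Garg, P. K. Kothari, and R. Raz, "Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG," *RANDOM*, 2020.

[12] X. Lyu, A. Tal, H. Wu, and J. Yang, "Tight time-space lower bounds for constant-pass learning," *FOCS*, 2023.

[13] "Parity learning beyond constant passes," arXiv:2612.46031.

[14] A. C. Yao, "Lower bounds by probabilistic arguments," *FOCS*, 1983.

[15] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

[16] I. Dinur, U. Stemmer, D. P. Woodruff, and S. Zhou, "On differential privacy and adaptive data analysis with bounded space," *EUROCRYPT*, 2023, arXiv:2302.05707.

[17] A. Epasto, X. Lyu, and P. Manurangsi, "Keeping a secret requires a good memory: Space lower-bounds for private algorithms," arXiv:2602.12209, 2026.

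[18] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[19] Y. Ishai and E. Kushilevitz, "Randomizing polynomials: A new representation with applications to round-efficient secure computation," *FOCS*, 2000.

[20] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[21] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, 2008.

[22] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan, "On the complexity of differentially private data release: Efficient algorithms and hardness results," *STOC*, 2009.

[23] O. Goldreich and L. A. Levin, "A hard-core predicate for all one-way functions," *STOC*, 1989.

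[24] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.
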